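# Memory for Approximate Nash Equilibria with High Social Welfare: Deterministic versus Public-Coin Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-state policies backed by punishments are a natural representation of equilibria for agents with logical specifications. Jothimurugan, Bansal, Bastani and Alur search among such policies, of size independent of the environment and of the horizon $H$, with no guarantee on social welfare. We ask whether any size bound of this kind is compatible with near-optimal welfare. Our policies observe actions, may randomize, and may read the clock and the specification automata. With deterministic memory updates the answer is no. We construct three-agent reachability games, with exponentially many states, in which every $\epsilon$-Nash equilibrium with welfare within $\epsilon$ of optimal needs $(\epsilon\log H)^{\Omega(1/\epsilon)}$ memory states. This holds for all small $\epsilon\ge 2/\log H$. If updates may use a public coin, the answer is yes. Every $\epsilon$-Nash equilibrium of an $n$-agent game, including a mixed one, is matched within $\delta$ in every score by an $(\epsilon+2\delta)$-Nash equilibrium with $(2n/\delta)^{O(n)}$ memory states. This is an existence result, and its exponent is optimal up to a constant factor.

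## 1 Introduction

A finite-horizon Markov game always has a Nash equilibrium that needs no memory beyond the time and the progress of each agent's specification. A planner who wants high social welfare needs more. Agents cooperate because of what they are promised later, and the joint policy has to remember those promises.

Jothimurugan et al. [9] proposed an enumerate-and-verify framework for this problem. It lists deterministic finite-state policies and tries to stabilize each one with punishment strategies. For $n$ specifications of size at most $|\phi|$, a candidate has at most $n|\phi|$ memory states, whatever the number of states $|\mathcal S|$ and the horizon $H$. The authors observe that their method can miss good equilibria, and they suggest that modifying its components may remove this limitation.

We study how far such a repair can go. Candidates must certainly be allowed to randomize their actions. The question is whether their memory can then stay independent of $|\mathcal S|$ and $H$. The standard construction stores continuation values to precision $\delta/H$ and uses $(2H/\delta)^{O(n)}$ memory states. To our knowledge, no better general bound was known for mixed equilibria, nor any lower bound that grows with $H$ at constant accuracy when the clock is free. Our contributions are as follows.

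- **Deterministic updates need growing memory** (Theorem 1). With three agents, approximating the best welfare can require $(\epsilon\log H)^{\Omega(1/\epsilon)}$ memory states, for small $\epsilon\ge2/\log H$. This rules out every bound $f(n,|\phi|,\epsilon)\cdot(\log H)^{C}$ with $C$ an absolute constant. At $\epsilon=2/\log H$, the lower bound is polynomial in $H$.
- **A public coin removes the dependence on $H$** (Theorem 2). With publicly randomized updates, $(2n/\delta)^{O(n)}$ memory states suffice to approximate any equilibrium. The bound does not depend on the numbers of states or actions either.
- **The exponent $O(n)$ is necessary**, even with a public coin (Theorem 3).

**Motivating example.** In each round a worker either takes or declines a small stake that belongs to an owner. An inspector may end the game by betting on the worker's choice, which lowers welfare. The inspector holds back only if the worker is nearly unpredictable. The worker is willing to be unpredictable only if whatever she takes is later deducted from her pay.

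Suppose that the stakes come in $\Theta(\log H)$ different sizes, and that the environment displays the future stakes but not the past ones. With a public coin, the policy can record a debt of size $w$ as a debt of a fixed size $\gamma$ with probability $w/\gamma$. Without one, it can only work off the debt by biasing later play. This is slow, so about $1/\epsilon$ debts are outstanding at a typical time. We show that the memory must identify the sizes of a constant fraction of them.

### 1.1 Related Work

**Continuation values.** Describing an equilibrium by promised values is classical [1], as is discretizing those values to obtain finite automata [10]. Brice, Henzinger and Thejaswini [5] recently approximated constrained equilibria of concurrent stopping games on a grid of scores and deviation values. In these constructions, the grid gets finer as the effective horizon grows.

**Memory for equilibria.** Main [12] proved memory bounds independent of the arena for turn-based deterministic games. In infinite-horizon stochastic games, exact equilibria with prescribed payoffs can require infinite memory [15]. Theorem 2 gives an arena-independent bound for approximate equilibria of concurrent stochastic games with a finite horizon.

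**Randomized updates.** Hansen, Ibsen-Jensen and Koucký [7], and Hansen, Ibsen-Jensen and Neyman [8], separate deterministic from randomized updates in zero-sum games with long-run average payoffs. We use the public-memory model of [8]. Their strategies must work for all long horizons at once. For a known horizon, zero-sum games need no memory beyond a clock, so our lower bound has a different cause. The cost of the clock itself is studied in [6].

**Techniques we borrow.** We smooth the value of a restricted control problem to compare it with an unrestricted one, following Krylov [11]. We also use fixed-weight risk sharing [3], approximate counting [13], the heavy–light argument [14] and the quadratic scoring rule [4]. Our punishment rule is related to the likelihood-ratio method of Alon et al. [2] for identifying a deviator. Their blame function may read the whole history, whereas ours must use bounded memory.

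## 2 Preliminaries

### 2.1 Markov Game

As in [9], an $n$-agent Markov game has finite sets of states $\mathcal S$ and joint actions $\mathcal A=A_1\times\dots\times A_n$, transition probabilities, an initial state and a horizon $H$. States and past actions are observed. Each agent has a specification, which is monitored by a finite automaton.

A *position* $z$ consists of the time, the state and the states of these automata. A terminal position determines a payoff vector $u(z)\in[0,1]^n$. This is all that our upper bound uses.

In our examples, we let the game end with arbitrary payoffs in $[0,1]^n$. One additional random transition to an absorbing state implements these payoffs with the specifications `achieve goal_i`.

Logarithms written $\log$ are binary. Vector inequalities, and sums of a vector and a scalar, are taken coordinatewise.

### 2.2 Nash Equilibrium and Social Welfare

In a joint policy $\pi=(\pi_1,\dots,\pi_n)$, the agents randomize independently given the history. The *score* of agent $i$ is $J_i(\pi)=\mathbb E_\pi u_i$, and her *best-response value* is
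$$B_i(\pi)=\max_{\pi_i'}J_i(\pi_{-i},\pi_i').$$
The policy is an *$\epsilon$-Nash equilibrium* if $B(\pi)\le J(\pi)+\epsilon$. Its *welfare* is $\frac1n\sum_iJ_i(\pi)$.

### 2.3 Finite-State Policies

A finite-state policy is a tuple $(M,\alpha,\sigma,m_0)$. At position $z$ with memory $m\in M$, the agents play the product distribution $\sigma(z,m)$. After a joint action $a$ leads to $z'$, the memory becomes $\alpha(z,m,a,z')$. We consider two kinds of updates.

- With *deterministic updates*, $m_0$ and the values of $\alpha$ are elements of $M$.
- With *public-coin updates*, they are distributions on $M$. Each sampled memory state is announced, and deviations may depend on it.

Compared with [9], we allow mixed actions, give free access to the position, and let the update read $z'$. These choices strengthen our lower bounds, and our upper bound uses them. We count the memory used for punishments as part of $M$.

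## 3 Overview

The difficulty comes from mixed actions. If an agent is told to randomize, a deviation within the support cannot be detected in one step. She can therefore collect a small rounding error in each of $H$ steps.

The lower bound exploits this. With deterministic updates, the worker's best-response value takes at most $|M|$ values at any position. These values must separate histories that differ by an outstanding debt. Each value can be made responsible for only $O(\log|M|)$ sizes of debt, while the outstanding sizes are random and independent of the position.

The upper bound has two stages, in the spirit of [9]. The first stage builds a candidate that may violate incentives or give up, at a cost. Its memory holds a vector of weights and an offset, which together with the position determine the promises. The key point is that the planner may tilt the agents' mixed actions slightly. If individual actions had a large cumulative effect on the planner's value, tilting would improve that bounded value too much. So the offset has to absorb only a bounded total amount of correction, which approximate counting can do.

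The second stage keeps one suspicion level per agent. It punishes an agent who drives play toward the candidate's flaws.

## 4 Deterministic Updates

**Theorem 1.** *There is a constant $c>0$ such that for every sufficiently large $H$ there is a three-agent Markov game with horizon $H$, at most three actions per agent, and specifications* `achieve goal_i`*, with the following properties.*

1. *The maximum welfare is $1/2$, and an exact Nash equilibrium attains it.*
2. *If $2/\log H\le\epsilon\le c$, then every $\epsilon$-Nash equilibrium with deterministic updates and welfare at least $1/2-\epsilon$ has*
$$|M|\ge(\epsilon\log H)^{c/\epsilon}.$$

All proofs for this section are in Appendix A.

### 4.1 The Game

Let $L$ be the largest integer with $7^{2L}+3\le H$, and let $T=7^{2L}$. For $L<k\le2L$, the *stake of scale $k$* is $v_k=2\cdot7^{-k}$.

The first transition draws independent stakes $w_1,\dots,w_T$. Each equals $v_k$ with probability $1/(LTv_k)$ for each scale $k$, and equals $0$ with the remaining probability. Their sum $W$ has mean $1$ and variance at most $7^{-L}$. If $W>2$, the game ends and every agent gets $1/2$.

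Otherwise the game proceeds in rounds. The state in round $t$ is $(t,w_t,\dots,w_T)$, so $|\mathcal S|$ is exponential in $H$. Let $Z_t=2+\sum_{j\ge t}w_j$. We list payoffs in the order worker, inspector, owner. The owner has no choices.

In round $t\le T$, the worker picks $a_t\in\{0,1\}$. Simultaneously, the inspector passes or guesses $a_t$.

- A guess ends the game with payoffs $(0,1,0)$ if it is correct, and $(0,0,0)$ otherwise.
- After a pass, the game ends with probability $w_t/Z_t$, with payoffs $(a_t,\frac12,1-a_t)$. Otherwise round $t+1$ begins.

In round $T+1$, the inspector chooses between $(1,\frac12,0)$ and $(0,\frac12,1)$.

### 4.2 Debts Persist

Fix a policy as in part 2 of Theorem 1. In the *reference run*, we draw the stakes. If $W\le2$, we then play all $T$ rounds, with the worker following the policy, the inspector passing, and no early ending. Probabilities below refer to this run.

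Let $x_t$ be the prescribed probability that $a_t=1$. Let $b_t$ be $Z_t$ times the worker's best-response value from the current position and memory. Define the accounting error $e_t=b_{t+1}-b_t+a_tw_t$.

**Lemma 1.** *For $0<\theta\le1/6$, let $\mathcal E$ be the event that $W\le2$, that $|x_t-\frac12|\le\theta$ for all $t$, and that $\sum_t|e_t|\le\theta$. Then $\Pr[\mathcal E^c]\le7^{-L}+132\epsilon/\theta$.*

Fix an integer $d\ge1$. The *window* of a round $t$ with $w_t>0$ is $I_t=\{t,\dots,t+dTw_t-1\}$. The round is *good* if $W\le2$, $|x_t-\frac12|\le\frac16$, $I_t\subseteq[T]$, and
$$\Big|b_{j+1}-b_t+a_tw_t+\tfrac12\sum_{t<l\le j}w_l\Big|\le\frac{w_t}4\qquad\text{for all }j\in I_t.\tag{1}$$
Otherwise it is *bad*. In a good round, the choice $a_t$ remains visible in the worker's value throughout the window.

**Lemma 2.** *If $d\le10^{-10}/\epsilon$ and $d\le L/1000$, the expected total stake of the bad rounds is at most $1/6$.*

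### 4.3 Few Values Separate Few Scales

**Lemma 3.** *Let $\mathcal B\subset\mathbb R$ be finite. One can assign to each $b\in\mathcal B$ a set $\Lambda(b)$ of at most $2\log|\mathcal B|$ scales so that*
$$v_k/2\le|b-b'|\le3v_k/2\quad\Longrightarrow\quad k\in\Lambda(b)\cup\Lambda(b').$$

By Lemmas 2 and 3, the set $\Lambda(b_{j+1})$ contains the scales of $\Omega(d)$ open windows on average. Those scales are independent of the position. Appendix A.4 deduces that $|M|\ge(L/d)^{d/24}$.

The bound persists, up to two states, if actions outside the support trigger punishments with free and unlimited memory, as in [9]. The harshest punishments here are memoryless. The inspector holds the worker to $0$ by guessing or refusing to pay, and the worker holds the inspector to $1/2$ by playing uniformly.

## 5 Public-Coin Updates

**Theorem 2.** *There is an absolute constant $C$ with the following property. For every $n$-agent finite-horizon Markov game, every joint policy $\pi$ and every $\delta\in(0,1]$, there is a policy $\tilde\pi$ with public-coin updates and at most $(2n/\delta)^{Cn}$ memory states such that*
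$$|J_i(\tilde\pi)-J_i(\pi)|\le\delta\quad\text{and}\quad B_i(\tilde\pi)\le B_i(\pi)+\delta\qquad\text{for all }i.$$
*In particular, if $\pi$ is an $\epsilon$-Nash equilibrium, then $\tilde\pi$ is an $(\epsilon+2\delta)$-Nash equilibrium whose welfare is within $\delta$ of that of $\pi$.*

All proofs for this section are in Appendix B.

### 5.1 Tilts

Let $x$ be a product distribution on $\mathcal A$, and let $0<\theta\le1/(4n)$. The set $N_\theta(x)$ of *tilts* of $x$ consists of the product distributions $y$ with
$$y_i(a_i)=x_i(a_i)\big(1+\varphi_i(a_i)-\mathbb E_{x_i}\varphi_i\big),\qquad\varphi_i:A_i\to[-\theta,\theta].$$
A tilt has the same support as $x$. It satisfies $y\le(1+2\theta)^nx\le2x$, and its total variation distance from $x$ is at most $n\theta$.

We extend each $f:\mathcal A\to\mathbb R$ multilinearly and define the seminorm
$$\|f\|_{i,\theta}=\max_{y\in N_\theta(x)}\sum_{a_i}x_i(a_i)\,|f(a_i,y_{-i})|.$$
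For a random variable generated in one step, this notation refers to its conditional expectation given the joint action.

**Lemma 4.**

- (a) $\|f\|_{i,\theta}\le2\,\mathbb E_x|f|$.
- (b) *If $f\ge0$ on $N_\theta(x)$, then $f\le3f(x)$ on $N_{\theta/n}(x)$, and $\|f\|_{i,\theta/n}\le6f(x)/\theta$.*
- (c) *If $f(a_i,x_{-i})=0$ on the support of $x_i$ and $\theta'\le\theta$, then $\|f\|_{i,\theta'}\le(2n\theta'/\theta)\|f\|_{i,\theta}$.*
- (d) *For every $f$ there is $y\in N_\theta(x)$ such that, for all $i$,*
$$\mathbb E_{a_i\sim y_i}|f(a_i,y_{-i})-f(y)|\le\frac{16n^2}\theta\big(f(x)-f(y)\big).$$

### 5.2 Candidates

Define punishment values by $g(z)=u(z)$ at terminal positions, and otherwise by
$$o_i(z,x)=\max_{a_i}\mathbb E[g_i(z')\mid z,a_i,x_{-i}],\qquad g_i(z)=\min_xo_i(z,x).$$
The minimum is over product distributions, so the punishers need no correlation. Playing the minimizers holds agent $i$ to $g_i(z)$ and requires no memory.

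A *candidate* has a finite set $M$, a radius $\theta$, and a *label* $b(z,m)\in\mathbb R^n$ for each *node* $(z,m)$. The label is the intended bound on the best-response values. A node is *legal* if $b(z,m)\ge g(z)$.

The candidate starts at a random legal node $(z_0,m_0)$. At each nonterminal legal node, it either *aborts* or makes a *move*. A move consists of a product distribution $x$ with $o(z,x)\le b(z,m)$ and, for each $(a,z')$, a distribution over legal nodes $(z',m')$. The *defect* of the move is
$$\omega=\sum_i\|b_i(z',m')-b_i(z,m)\|_{i,\theta}.$$

Given a terminal loss $\ell(z)\in[0,1]$, the *cost* of a legal node is
$$Q(z,m)=\begin{cases}\ell(z)&\text{if $z$ is terminal,}\\1&\text{if the candidate aborts,}\\\omega+\mathbb E_xQ(z',m')&\text{if it moves.}\end{cases}$$

**Proposition 1.** *For every joint policy $\pi$, loss $\ell$ and $\eta\in(0,\frac12]$, there is a candidate with $(2n/\eta)^{O(n)}$ memory states and radius $(\eta/2n)^{O(1)}\le\theta\le\eta/(10n)$ such that $Q\le1$ at all legal nodes and*
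$$\mathbb E\,b(z_0,m_0)\le B(\pi)+\eta,\qquad\mathbb E\,Q(z_0,m_0)\le\mathbb E_\pi\ell+\eta.$$

### 5.3 Adding Punishment Strategies

A small cost means that aborts and defects are rare when everyone complies. A deviator could still seek them out. The next result prevents this.

**Proposition 2.** *Let $0<\kappa\le1/3$, and let $\ell$ take values in $[\kappa,2\kappa]$. Suppose a candidate has $Q\le1$ at all legal nodes and $\mathbb E\,Q(z_0,m_0)\le3\kappa$. Then there is a policy $\tilde\pi$ with public-coin updates and at most $|M|\,(2n/(\kappa\theta))^{O(n)}$ memory states such that*
$$B(\tilde\pi)\le\mathbb E\,b(z_0,m_0)+n\theta+18n\sqrt\kappa,\qquad\mathbb E_{\tilde\pi}\ell\le\mathbb E\,Q(z_0,m_0)+16n\kappa^{3/2}.$$

Theorem 2 follows by applying both propositions to small affine functions of $u$, and then mixing $n+1$ of the resulting policies.

## 6 Complexity

**Deterministic updates.** The standard discretization (cf. [5, 10]) gives a general upper bound. Going backward in time, keep at each position one continuation policy for each occupied cell of side $\delta/H$ in the space of pairs $(J,B)\in[0,1]^{2n}$. The recursions for $J$ and $B$ are nonexpansive in the maximum norm, so each step adds error at most $\delta/H$. Hence $(2H/\delta)^{O(n)}$ memory states suffice.

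At $\epsilon=2/\log H$, the game of Theorem 1 therefore needs $H^{\Theta(1)}$ memory states with deterministic updates. By Theorem 2, it needs only $(\log H)^{O(1)}$ with a public coin.

**Public-coin updates.** The following bound is proved in Appendix C.

**Theorem 3.** *There is $c>0$ such that, for every odd $n\ge3$ and $\delta\in(0,\frac14]$, some $n$-agent game of constant horizon has an exact Nash equilibrium $\pi$ with the following property. Every $\delta$-Nash equilibrium with public-coin updates whose scores are within $\delta$ of $J(\pi)$ has at least $(c/\delta)^{(n-1)/4}$ memory states.*

Thus, for $n\ge3$ and sufficiently small $\delta\le1/n$, the best possible bound in Theorem 2 is $(1/\delta)^{\Theta(n)}$.

## 7 Conclusions

Finite-state policies whose size is independent of the environment and the horizon cannot guarantee near-optimal welfare if their updates are deterministic. With a public coin, they approximate every equilibrium.

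Theorem 2 is a statement about representation, and we do not give an efficient algorithm for learning the policy. It also relies on observed actions and on a clock. For deterministic updates and constant $\epsilon$, a gap remains between our lower bound $(\log H)^{\Omega(1/\epsilon)}$ and the polynomial upper bound.

## Appendix A. Deterministic Updates

### A.1 The Equilibrium and Proof of Lemma 1

Suppose $W\le2$ and the inspector never guesses. Then round $t$ is reached with probability $Z_t/Z_1\ge\frac12$, and the game ends in round $t\le T$ with probability $w_t/Z_1$.

*Proof of Theorem 1, part 1.* Payoffs sum to $3/2$ without a guess and to at most $1$ with one. So welfare is at most $1/2$.

Let the worker play uniformly. Let the inspector always pass, and finally pay the worker with probability $1-\frac12\sum_ta_tw_t\in[0,1]$. The worker gets $2/Z_1$ whatever she does, and the inspector gets $1/2$ whatever he does. This is a Nash equilibrium with welfare $1/2$. ∎

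*Proof of Lemma 1.* Chebyshev's inequality gives $\Pr[W>2]\le7^{-L}$. All events and expectations below are restricted to $W\le2$.

By the welfare assumption, a guess occurs in the actual game with probability at most $6\epsilon$. Let $c_t$ be the prescribed probability of a guess in round $t$ of the reference run. Then $\frac12\mathbb E[1-\prod_t(1-c_t)]\le6\epsilon$. Since $1-e^{-\theta/8}\ge\theta/9$,
$$\Pr\Big[\sum_tc_t>\theta/8\Big]\le108\epsilon/\theta.$$

The inspector's score is at most $\frac12+3\epsilon$. He could pass until the first round with $|x_t-\frac12|>\theta$, and then guess the likelier action. If such a round exists with probability $q$, this earns at least $\frac12+\theta q/2$. Hence $q\le8\epsilon/\theta$.

Let $b^a_{t+1}$ be the value of $b_{t+1}$ after the action $a$ and a pass. It is well defined because updates are deterministic. Put
$$\mu_t=\max_a\,(aw_t+b_{t+1}^a)\le4,\qquad r_t=\mu_t-a_tw_t-b_{t+1}\ge0.$$
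Bellman's equation reads $b_t=(1-c_t)\mu_t$. Thus $|e_t|\le4c_t+r_t$.

Let $b_t^*$ be $Z_t$ times the worker's actual continuation score. Then $b_{T+1}=b^*_{T+1}$ and
$$b_t-b_t^*=(1-c_t)\,\mathbb E_t[r_t+b_{t+1}-b_{t+1}^*].$$
Her gain from deviating therefore equals $\mathbb E\big[Z_1^{-1}\sum_tr_t\prod_{j\le t}(1-c_j)\big]$, and this is at most $\epsilon$. We have $Z_1\le4$, and the products are at least $\frac12$ when $\sum_tc_t\le\theta/8$. So
$$\Pr\Big[\sum_tc_t\le\theta/8,\ \sum_tr_t>\theta/2\Big]\le16\epsilon/\theta.$$
Outside these four exceptional events, $\mathcal E$ holds. ∎

### A.2 Proof of Lemma 2

Set $\theta=10^6\epsilon$, so that $\theta d\le10^{-4}$. Since $\mathbb EW^2\le2$, the event $\mathcal E^c$ contributes expected stake at most $\sqrt{2\Pr[\mathcal E^c]}$. Windows that extend beyond $T$ contribute at most $d7^{-L}$.

The expression inside the absolute value in (1) equals
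$$\sum_{l=t}^je_l-\sum_{t<l\le j}(a_l-x_l)w_l-\sum_{t<l\le j}(x_l-\tfrac12)w_l.$$
So on $\mathcal E$, any other bad round $t$ satisfies one of the following conditions, where $w=w_t$.

1. Another round in $I_t$ has stake at least $w$.
2. Some partial sum of $(a_l-x_l)w_l\mathbf 1[w_l<w]$ over $I_t$ exceeds $w/12$ in absolute value.
3. $\theta\sum_{l\in I_t\setminus\{t\}}w_l>w/12$.
4. $\sum_{l\in I_t}|e_l|>w/12$.

Condition on $w_t=w$. Condition 1 has probability at most $7d/(6L)$, by a union bound. The martingale in condition 2 has variance at most
$$dTw\sum_{v_k<w}\frac{v_k}{LT}\le\frac{dw^2}{6L},$$
so Kolmogorov's inequality bounds its probability by $24d/L$. Markov's inequality bounds the probability of condition 3 by $12\theta d$. Since $\mathbb EW=1$, these three conditions contribute expected stake at most $26d/L+12\theta d$.

Now consider the windows that satisfy condition 4, and let $U$ be their union. Each has $|I_t|<12dT\sum_{l\in I_t}|e_l|$. A minimal subfamily covering $U$ covers each point at most twice. Hence $|U|\le24\theta dT$ on $\mathcal E$.

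Let $N_j$ be the number of all windows containing $j$. It is a sum of independent indicators with mean at most $d$, so $\mathbb EN_j^2\le2d^2$. The total stake of the rounds satisfying condition 4 is at most $(dT)^{-1}\sum_{j\in U}N_j$. By Cauchy–Schwarz, its expectation on $\mathcal E$ is at most $\sqrt{48\theta d}$.

Altogether, the expected stake of the bad rounds is at most
$$\sqrt{2(7^{-L}+132\cdot10^{-6})}+d7^{-L}+26d/L+12\theta d+\sqrt{48\theta d}<1/6.\qquad∎$$

### A.3 Proof of Lemma 3

Consider two families of partitions of $\mathbb R$. Their level-$k$ cells are $7^{-k}[j,j+1)$ and $7^{-k}[j+\frac12,j+\frac32)$ respectively, for $j\in\mathbb Z$. Each family is nested because $7$ is odd.

In each cell, declare one child with the most points of $\mathcal B$ to be *heavy*. Put $k\in\Lambda(b)$ if the level-$k$ cell of $b$ is not heavy in at least one family. Such a cell has at most half of its parent's points, so $|\Lambda(b)|\le2\log|\mathcal B|$.

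Suppose $7^{-k}\le|b-b'|\le3\cdot7^{-k}$. The level-$(k-1)$ boundaries of the two families, taken together, are $3.5\cdot7^{-k}$ apart. So in one family, $b$ and $b'$ share a level-$(k-1)$ cell. They lie in different children of that cell, and at most one of these is heavy. ∎

### A.4 Proof of Theorem 1, Part 2

Take $c=10^{-12}$ and $d=\lfloor10^{-10}/\epsilon\rfloor$. For large $H$ we have $L\ge(\log H)/10$, so Lemma 2 applies.

For $j\in[T]$, let $\mathcal B_j$ be the set of values of $b_{j+1}$ obtained from all memory states at the position of round $j+1$. It has at most $|M|$ elements and depends only on $w_{j+1},\dots,w_T$. Apply Lemma 3 to it. Let $Y_j$ count the rounds $t$ with $j\in I_t$ whose scale lies in $\Lambda(b_{j+1})$. Set $Y_j=0$ if $W>2$.

*Lower bound on $Y_j$.* Condition on all stakes and on $a_1,\dots,a_{t-1}$. Suppose $w_t=v_k$, and fix $j\in I_t$. Take two continuations with different values of $a_t$, in both of which $t$ is good. By (1), their values of $b_{j+1}$ differ by between $v_k/2$ and $3v_k/2$. So at least one of them has $k\in\Lambda(b_{j+1})$.

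It follows that, for some action $a$, *all* continuations with $a_t=a$ in which $t$ is good have $k\in\Lambda(b_{j+1})$. Round $t$ is therefore counted in $Y_j$ with conditional probability at least $\frac13-\Pr[t\text{ is bad}]$. This bound is negative, and so harmless, when $t$ is certainly bad. Summing over $t$ and $j\in I_t$, and using Lemma 2, gives
$$\sum_j\mathbb EY_j\ge dT\big(\tfrac13-\tfrac16\big)=dT/6.$$

*Upper bound on $Y_j$.* Condition only on $w_{j+1},\dots,w_T$. For a fixed $b\in\mathcal B_j$, let $Y(b)$ count the rounds $t$ with $j\in I_t$ whose scale lies in $\Lambda(b)$. This is a sum of independent indicators with mean at most $|\Lambda(b)|d/L\le3(d/L)\ln|M|$. Hence $\mathbb E(L/d)^{Y(b)}\le|M|^3$.

Since $Y_j\le\max_bY(b)$, we get $\mathbb E(L/d)^{Y_j}\le|M|^4$. Jensen's inequality gives
$$\mathbb EY_j\le\frac{4\ln|M|}{\ln(L/d)}.$$

Comparing the two bounds yields $|M|\ge(L/d)^{d/24}\ge(\epsilon\log H)^{c/\epsilon}$. ∎

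## Appendix B. Public-Coin Updates

### B.1 Proof of Lemma 4

(a) This follows from $y\le2x$.

(b) Let $y\in N_{\theta/n}(x)$. For each $j$ we have $x_j=\frac n{n+1}y_j+\frac1{n+1}y_j'$, where $y_j'=x_j-n(y_j-x_j)$ is a tilt of radius $\theta$. By nonnegativity, replacing $x_j$ with $y_j$ multiplies $f$ by at most $1+1/n$. Thus $f(y)\le3f(x)$.

Now keep $y_{-i}$, and tilt $x_i$ by $\varphi_i=-\theta\,\mathrm{sign}\big(f(\cdot,y_{-i})-f(x_i,y_{-i})\big)$. Nonnegativity gives
$$\theta\,\mathbb E_{x_i}|f(a_i,y_{-i})-f(x_i,y_{-i})|\le f(x_i,y_{-i})\le3f(x).$$
Hence $\mathbb E_{x_i}|f(a_i,y_{-i})|\le3(1+1/\theta)f(x)\le6f(x)/\theta$.

(c) Pass from $x_{-i}$ to $y_{-i}$ one agent at a time. Each change in $f(a_i,\cdot)$ is $\theta'/\theta$ times the difference of its values at two points of $N_\theta(x)$. Take absolute values, average over $a_i$, and add the changes.

(d) Let $\Gamma(t)=f(x)-\min_{N_t(x)}f$. Applying (b) to $f-f(x)+\Gamma(\theta/2)$ shows that $|f-f(x)|\le2\Gamma(\theta/2)$ on $N_{\theta/2n}(x)$.

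A radius-$\theta$ tilt of $x_j$ is an affine combination of two tilts of radius $\theta/2n$, with coefficients of total absolute value $2n$. By multilinearity,
$$\Gamma(\theta)\le2(2n)^n\,\Gamma(\theta/2)\le2^{2n^2}\Gamma(\theta/2).$$
Split $[\theta/2,\theta]$ into $2n^2$ intervals of length $h=\theta/(4n^2)$. One of them, say $[t,t+h]$, has $\Gamma(t+h)\le2\Gamma(t)$.

Let $y$ minimize $f$ on $N_t(x)$. Adding a sign tilt of size $h$ to $\varphi_i$, as in (b), can lower $f$ by at most $\Gamma(t)$. Therefore
$$h\,\mathbb E_{x_i}|f(a_i,y_{-i})-f(x_i,y_{-i})|\le\Gamma(t)=f(x)-f(y).$$
Replacing $\mathbb E_{x_i}$ by $\mathbb E_{y_i}$ loses a factor $2$, and recentering at $f(y)$ loses another. ∎

### B.2 Proof of Proposition 1

Let $r=1/\lceil10n/\eta\rceil$. We write $X\lesssim Y$ or $X=O^*(Y)$ for bounds that hold up to a factor $r^{-C}$, where $C$ is an absolute constant. Let $\rho=r^{C'}$ for a sufficiently large absolute integer $C'$. The hidden factors do not depend on $C'$. Set
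$$\gamma=\rho^{25},\qquad\theta=\rho^{12},\qquad\theta_1=r/n^2.$$
For a vector, $\lceil\cdot\rceil$ denotes rounding up to $\gamma\mathbb Z^n$, and $|\cdot|$ is the Euclidean norm.

**Step 1: The candidate.** A memory state is a pair $(k,\lambda)$. The offset $k$ lies in $\gamma\mathbb Z^n\cap[-3,3]^n$. The weight vector $\lambda$ lies in $\gamma\mathbb Z^n\cap[-1/\gamma,1/\gamma]^n$, or is the symbol $\bot$. There are $(2n/\eta)^{O(n)}$ such pairs. The label is
$$b(z,(k,\lambda))=k+F(z,\lambda),$$
where $F(z,\bot)=0$ and the other values of $F$ are defined below.

Fix a smooth probability density supported in $[7,9]$. Let $\chi$ be its $n$-fold product, rescaled to $[7r,9r]^n$. Going backward in time, do the following at each position $z$.

1. At each legal node $(z,(k,\bot))$, choose an option of least cost, if $z$ is not terminal.
2. Let $\Psi(z,\cdot)$ be the lower convex envelope of $k\mapsto Q(z,(k,\bot))$ on the box $\prod_i[\lceil g(z)\rceil_i,3]$.
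3. On the box $D(z)=\prod_i[g_i(z)-4r,2]$, define
$$G(z,p)=r|p|^2+\int\chi(\xi)\,\Psi(z,\lceil p+\xi\rceil)\,d\xi.$$
4. Let $F(z,\lambda)$ minimize $G(z,p)-\lambda\cdot p$ over $D(z)$.
5. At the remaining legal nodes, choose an option of least cost, if $z$ is not terminal.

Least costs are attained by compactness and continuity. They are at most $1$, since aborting is allowed. For each $k$ in the box of item 2, some lottery over legal $\bot$-nodes has mean label $k$ and mean cost $\Psi(z,k)$. We call this lottery *resting at $k$*.

The derivatives of $G(z,\cdot)$ up to order three are $O^*(1)$. The function $\Psi(z,\cdot)$ is convex with values in $[0,1]$, and it is evaluated at distance at least $2r$ from the boundary of its box. So it is $O^*(1)$-Lipschitz there. Removing the ceiling makes the integral convex and changes its Hessian by $O^*(\gamma)$. Hence $\nabla^2G\succeq rI$, and
$$|F(z,\lambda)-p|\le|\nabla G(z,p)-\lambda|/r\qquad\text{for }p\in D(z).\tag{2}$$

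**Step 2: Promises and epochs.** We now bound the candidate's cost along a run $z_0,z_1,\dots$ of $\pi$. Let $x_t$ be the mixed action at time $t$, and let $B_t$ be the vector of continuation best-response values. We write $\mathbb E_t$ and $\Pr_t$ for conditioning on the past, and $\Delta$ for the increment in step $t$. Seminorms at time $t$ refer to $x_t$.

There is a process $p_t\in[0,1]^n$ with $p_0=B(\pi)$ such that
$$p_t\ge B_t\ge o(z_t,x_t)\ge g(z_t),\qquad\mathbb E_t[\Delta p_i\mid a_i]=0\ \text{ for all }i,a_i.\tag{3}$$
Indeed, $\mathbb E_t[B_{t+1,i}\mid a_i]\le B_{t,i}\le p_{t,i}\le1$. So we can take $p_{t+1,i}$ to be a convex combination of $B_{t+1,i}$ and $1$, with weights depending on the past and on $a_i$. At time $H$ we have $p_H\ge g(z_H)$.

Divide time into *epochs*. An epoch that starts with promise $\bar p$ ends when $|p_t-\bar p|_\infty>r/(2n)$, or at time $H$. The martingale $p_t$ has total variance at most $n$, so the expected number of epochs is $O^*(1)$.

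In Steps 3–5 we condition on the start of one epoch, and all sums run over that epoch. We will prove that
$$G(z_{\rm start},p_{\rm start})\le\mathbb E\,G(z_{\rm end},p_{\rm end})+O^*(\rho).\tag{4}$$

**Step 3: Actions have bounded total influence.** Let $U=\{p:|p-\bar p|_\infty\le r/n\}$. Let $\nu$ be the measure with density
$$\beta\mapsto\sum_{j\le2}\max_{p\in U}|\nabla^j\chi(\beta-p)|.$$
It is supported in $\bar p+[6r,10r]^n$. Its mass is $O^*(1)$, because each undifferentiated factor of $\chi$ contributes $1+O(1/n)$.

Call step $t$ *far* if $|\Delta p|_\infty>r$, and let $f_t=\Pr_t[\text{far}]$. A far step ends the epoch, so $\mathbb E\sum_tf_t\le1$. For $\beta$ in the support of $\nu$, set $\psi_t(\beta)=0$ on far steps, and otherwise set
$$\psi_t(\beta)=\Psi(z_{t+1},\lceil\beta\rceil)-\Psi(z_t,\lceil\beta\rceil).$$

Take any $y\in N_{r/n}(x_t)$. Then $o(z_t,y)\le p_t+r\le\beta$, so the following move is available at the node $(z_t,(\lceil\beta\rceil,\bot))$. Play $y$. After a far outcome, go to the $\bot$-node with label $(3,\dots,3)$. After any other outcome, rest at $\lceil\beta\rceil$, which is possible by (3).

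A far outcome has probability at most $2f_t$ under $y$. By Lemma 4(a), the defect of this move is at most $12nf_t$. Minimality of the costs therefore gives the key inequality
$$\mathbb E_y\psi_t(\beta)+14nf_t\ge0\qquad\text{for all }y\in N_{r/n}(x_t).\tag{5}$$

The sum $\sum_t\psi_t(\beta)$ telescopes and is at most $1$. Applying Lemma 4(b) to (5) gives
$$\mathbb E\sum_t\|\psi_t(\beta)\|_{i,\theta_1}\lesssim1.\tag{6}$$

Write $\Psi_t=\Psi(z_t,\lceil\beta\rceil)$. In the identity $\psi_t^2=[(\Psi_t+\psi_t)^2-\Psi_t^2]-2\Psi_t\psi_t$, the bracket telescopes. By (5), the last term has conditional mean at most $28nf_t$. Thus $\mathbb E\sum_t\psi_t(\beta)^2\lesssim1$.

Define the *size* of step $t$ as $d_t=|\Delta p|+\int|\psi_t|\,d\nu$. By Cauchy–Schwarz,
$$\mathbb E\sum_td_t^2\lesssim1.\tag{7}$$

Step $t$ is a *jump* if at least one of the following holds:

- $d_t>\rho$;
- some agent $i$ plays an action $a_i$ with $\mathbb E_t[d_t^2\mid a_i]>\rho^5$;
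- $\mathbb E_td_t^2>\rho^{11}$.

Denote this event by $\mathcal J$. Every far step is a jump. By Markov's inequality and (7), the expected number of jumps is $O^*(\rho^{-11})$.

Call $a_i$ *quiet* if $\Pr_t[\mathcal J\mid a_i]<1$. The agents' actions are independent, so a quiet action satisfies
$$\Pr_t[\mathcal J\mid a_i]\le\rho^{-2}\mathbb E_t[d_t^2\mid a_i]+n\rho^{-5}\mathbb E_td_t^2\le\rho^3+n\rho^6\le\tfrac12.$$
Squaring the first bound, and using the two thresholds again, gives
$$\Pr_t[\mathcal J\mid a_i]^2\lesssim\rho\big(\mathbb E_t[d_t^2\mid a_i]+\mathbb E_td_t^2\big).\tag{8}$$

**Step 4: Tracking the promise.** Divide the epoch into *phases*. A phase that starts at time $t_0$ fixes $\lambda=\lceil\nabla G(z_{t_0},p_{t_0})\rceil$, which is $O^*(1)$. Write $F_t=F(z_t,\lambda)$. By (2), $|F_{t_0}-p_{t_0}|\lesssim\gamma$.

The phase maintains an offset $v_t\in\gamma\mathbb Z^n$ and an approximate promise $q_t$. They start at $v_{t_0}=0$ and $q_{t_0}=F_{t_0}$. For a quiet action $a_i$, define
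$$c_{t,i}=\mathbb E_t[\Delta F_i-\Delta p_i\mid a_i,\mathcal J^c].$$
For other actions, set $c_{t,i}=0$. The updates are as follows.

- On a jump, $\Delta v=0$ and $\Delta q=\Delta p$.
- Otherwise, $\Delta v_i$ is an unbiased random rounding of $-c_{t,i}$ to the adjacent multiples of $\gamma$, and $q_{t+1}=F_{t+1}+v_{t+1}$.

The phase ends after a jump, when the epoch ends, or when $|v_t|$ or $|q_t-p_t|$ exceeds $\rho^{12}$. By the choice of $c_t$ and (3),
$$\mathbb E_t[\Delta q_i\mid a_i]=0.\tag{9}$$

Consider a step of the phase that is not a jump. The set $U$ lies in the interiors of $D(z_t)$ and $D(z_{t+1})$. On $U$,
$$G(z_{t+1},p)-G(z_t,p)=\int\chi(\beta-p)\,\psi_t(\beta)\,d\beta,$$
and the first two derivatives of this difference are $O^*(d_t)$.

We have $|F_t-p_t|\le2\rho^{12}$, so $F_t$ is well inside $U$ and $\nabla G(z_t,F_t)=\lambda$. By (2), $|\Delta F|\lesssim d_t\le\rho$. Hence $F_{t+1}\in U$ as well, and $\nabla G(z_{t+1},F_{t+1})=\lambda$. Subtracting the two first-order conditions and using Taylor's theorem gives $\Delta F=X_t+O^*(d_t^2)$, where
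$$X_t=\nabla^2G(z_t,F_t)^{-1}\int\nabla\chi(\beta-F_t)\,\psi_t(\beta)\,d\beta.$$

We use this formula to define $X_t$ on jumps too. It integrates $\psi_t$ against a kernel that is known at time $t$ and has density $O^*(1)$ with respect to $\nu$. So $|X_t|\lesssim1$, and (6) gives
$$\mathbb E\sum_t\|X_{t,i}\|_{i,\theta_1}\lesssim1.\tag{10}$$

For quiet $a_i$, the expansion of $\Delta F$ and (3) give two bounds:
$$|c_{t,i}|\lesssim\rho,\qquad|c_{t,i}|\lesssim\big|\mathbb E_t[X_{t,i}\mid a_i]\big|+\mathbb E_t[d_t^2\mid a_i]+\Pr_t[\mathcal J\mid a_i].$$
Together they imply
$$c_{t,i}^2\lesssim\rho\,\big|\mathbb E_t[X_{t,i}\mid a_i]\big|+\rho\,\mathbb E_t[d_t^2\mid a_i]+\Pr_t[\mathcal J\mid a_i]^2.$$
An unbiased rounding of a number $c$ has mean absolute value $|c|$ and second moment at most $c^2+\gamma|c|$. So (7), (8) and (10) yield
$$\mathbb E\sum_t|\Delta v|\lesssim\rho^{-11},\qquad\mathbb E\sum_t|\Delta v|^2\lesssim\rho.\tag{11}$$

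On every step, $\Delta q=X_t+\Delta v+O^*(d_t^2+\mathbf 1_{\mathcal J})$. By Lemma 4(a), $\mathbb E\sum_t\|\Delta q_i\|_{i,\theta_1}\lesssim\rho^{-11}$. Then (9) and Lemma 4(c) give
$$\mathbb E\sum_t\sum_i\|\Delta q_i\|_{i,\theta}\lesssim\rho.\tag{12}$$

Finally, we count phases. The increments $\Delta q-\Delta p$ are martingale differences. They vanish on jumps, and their total variance is $O^*(1)$ by (7) and (11). So, in expectation, $O^*(\rho^{-24})$ phases end because of $|q_t-p_t|$. By (11), $O^*(\rho^{-23})$ phases end because of $|v_t|$. Including jumps, the expected number of phases is $O^*(\rho^{-24})$.

**Step 5: Comparing costs.** Consider a phase from $t_0$ to $\tau$, conditioned on its start. Fix $\xi\in[7r,9r]^n$. Starting from the $\bot$-node with label $\lceil p_{t_0}+\xi\rceil$, make the following moves.

- Play $x_t$ in step $t$.
- If the phase continues, go to the memory state $(v_{t+1}+\lceil\xi\rceil,\lambda)$.
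- If the phase ends, rest at $\lceil q_\tau+\xi\rceil$.

After actions outside the support of $x_t$, go to any legal node. This does not affect costs.

These moves are allowed by (3). Indeed, the intermediate labels are $q_t+\lceil\xi\rceil\ge p_t$, and $|q_\tau-p_\tau|\lesssim\rho$. The mean label increments equal $\Delta q$, apart from errors $O^*(\gamma)$ in the first step and on the event that the phase ends. The candidate's cost at each node is at most the cost of the move used here. Therefore
$$\Psi(z_{t_0},\lceil p_{t_0}+\xi\rceil)\le\mathbb E\,\Psi(z_\tau,\lceil q_\tau+\xi\rceil)+\mathbb E\sum_{t=t_0}^{\tau-1}\sum_i\|\Delta q_i\|_{i,\theta}+O^*(\gamma).$$

Integrate against $\chi$. Since $q_t$ is a martingale, $|p_{t_0}|^2\le\mathbb E|q_\tau|^2+O^*(\gamma)$. Hence
$$G(z_{t_0},p_{t_0})\le\mathbb E\,G(z_\tau,q_\tau)+\mathbb E\sum_{t=t_0}^{\tau-1}\sum_i\|\Delta q_i\|_{i,\theta}+O^*(\gamma).\tag{13}$$

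It remains to replace $q_\tau$ by $p_\tau$. Since $\mathbb E[\lambda\cdot(q_\tau-p_\tau)]=O^*(\gamma)$, we may compare values of $G^\lambda(p)=G(z_\tau,p)-\lambda\cdot p$ instead.

If the last step is a jump, then $|q_\tau-p_\tau|\le\rho^{12}$. So $G^\lambda(q_\tau)-G^\lambda(p_\tau)\lesssim\rho^{12}$.

Otherwise $q_\tau=F_\tau+v_\tau$, and $F_\tau$ is an interior minimizer of $G^\lambda$. So
$$G^\lambda(q_\tau)-G^\lambda(p_\tau)\le G^\lambda(F_\tau+v_\tau)-G^\lambda(F_\tau)\lesssim|v_\tau|^2\le2\sum_{t=t_0}^{\tau-1}\big(\rho^{12}|\Delta v|+|\Delta v|^2\big),$$
where the last step uses $|v_{\tau-1}|\le\rho^{12}$.

Now sum (13) over the phases. The defects contribute $O^*(\rho)$ by (12). The jumps contribute $O^*(\rho^{12}\rho^{-11})$. The offsets contribute $O^*(\rho)$ by (11). The rounding errors contribute $O^*(\gamma\rho^{-24})$. This proves (4).

**Step 6: Conclusion.** At a terminal position, $\Psi(z,\cdot)=\ell(z)$. Summing (4) over the epochs gives
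$$G(z_0,p_0)\le\mathbb E_\pi\ell+nr+O^*(\rho)\le\mathbb E_\pi\ell+\eta.$$
So $\Psi(z_0,\lceil p_0+\xi\rceil)\le\mathbb E_\pi\ell+\eta$ for some $\xi\in[7r,9r]^n$. Start the candidate by resting at this point. Its mean label is at most $B(\pi)+10r\le B(\pi)+\eta$. ∎

### B.3 Proof of Proposition 2

**The policy.** Let $K=\kappa^{-1/2}$ and $\mu=\theta\kappa/(200n^2K)$. The policy runs the candidate and stores a *suspicion level* $L_j$ for each agent $j$. The levels start at $1$ and range over the powers of $1+\mu$ in $[\mu,2K]$. Let $L_{\min}\le2\mu$ be the least of these powers. There are also $n$ punishment states. This gives the stated memory bound.

Note that $Q\ge\kappa$ at all legal nodes, by backward induction. Consider a node with cost $Q$ at which the candidate moves, with distribution $x$ and defect $\omega$. Let $f(a)=\mathbb E[Q(z',m')\mid a]$. The agents play the tilt $y$ given by Lemma 4(d), and $m'$ is drawn as in the candidate. Define
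$$D_j=\big|\mathbb E[b_j(z',m')\mid a_j,y_{-j}]-b_j(z,m)\big|,\qquad\varsigma=f(x)-f(y)+\omega/2\in[0,1],$$
$$R_j=\frac{f(a_j,y_{-j})+D_j/4+\varsigma}Q,\qquad L_j^*=\max(L_jR_j,\,L_{\min}).$$
Given the position and the memory, $D_j$, $R_j$ and $L_j^*$ depend only on $a_j$.

Agent $j$ is *convicted* if $a_j$ is outside the support of $y_j$, or if $L_j^*>K$. Otherwise an independent coin rounds $L_j^*$ to one of the two adjacent powers, so that the new level satisfies $\mathbb E[1/L_j']=1/L_j^*$.

After a conviction, the convicted agent of least index is punished for the rest of the game. After an abort, agent 1 is punished.

**A deviator gains little before conviction.** Let agent $i$ use an arbitrary policy while the others comply. Consider the nonnegative process $Y=Q/L_i$, set to $0$ after any conviction and stopped at an abort.

If $a_i$ does not convict $i$, then $\mathbb E[Y'\mid a_i]\le f(a_i,y_{-i})/L_i^*$. Also $L_iR_i\le L_i^*\le K$. Therefore
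$$\mathbb E[Y'\mid a_i]+\frac{D_i/4+\varsigma}K\le\frac{R_iQ}{L_i^*}\le Y.$$
Initially $\mathbb EY\le3\kappa$, and at an abort $Y\ge1/(2K)$. Let $\sum'$ run over the candidate's steps in which $i$ is not convicted. Then
$$\Pr[\text{abort}]\le6\sqrt\kappa,\qquad\mathbb E{\sum}'D_i\le12\sqrt\kappa,\qquad\mathbb E{\sum}'\varsigma\le3\sqrt\kappa.\tag{14}$$
At most one step is omitted from $\sum'$. So $\mathbb E\sum\varsigma\le3$ over all of the candidate's steps.

**A compliant agent is rarely convicted.** Let $j$ comply. We have $\mathbb E_{y_j}D_j\le2\omega$ and $Q=\omega+f(x)$. Together with Lemma 4(d), this gives
$$\mathbb ER_j\le1,\qquad\mathbb E|R_j-1|\le\frac{16n^2\varsigma}{\theta\kappa}.$$

If $L_j^*$ lies between adjacent powers $l$ and $h=(1+\mu)l$, the rounding raises its mean by
$$\frac{(L_j^*-l)(h-L_j^*)}{L_j^*}\le\mu\min(L_j^*-l,\,h-L_j^*)\le\mu|L_j^*-L_j|\le2K\mu|R_j-1|.$$
The middle inequality holds because $L_j$ is itself a power of $1+\mu$. The floor adds little too, since $L_j^*\le L_jR_j+2\mu|R_j-1|$.

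Set $L_j'=L_j^*$ when $j$ is convicted. Then in each step,
$$\mathbb EL_j'\le L_j+\frac{64n^2K\mu}{\theta\kappa}\,\varsigma\le L_j+\varsigma/3.$$
The final level therefore has mean at most $2$, and
$$\Pr[j\text{ is convicted}]\le2/K=2\sqrt\kappa.\tag{15}$$

**Best-response values.** Let $V=b_i(z,m)$ while the candidate runs. If $i$ is convicted, stop with $V'=g_i(z')-n\theta$. Given $a_i$, this has mean at most
$$o_i(z,y)-n\theta\le o_i(z,x)\le V.$$
If only other agents are convicted, stop with $V'=b_i(z',m')$. In any step where $i$ is not convicted, $\mathbb E[V'\mid a_i]\le V+D_i$. By (14), the final value of $V$ has mean at most $\mathbb E\,b_i(z_0,m_0)+12\sqrt\kappa$.

If a terminal node is reached, or if $i$ alone is convicted, her continuation score is at most $V+n\theta$. In every other case, it is at most $1\le V+n\theta+1$. By (14) and (15), these other cases have probability at most $(2n+4)\sqrt\kappa$. This proves the bound on $B_i$.

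**Loss.** Suppose all agents comply. Since $f(y)\le f(x)$, the cost $Q$ is a nonnegative supermartingale while the candidate runs. So the runs with no abort or conviction contribute at most $\mathbb E\,Q(z_0,m_0)$ to the expected loss. By (14) and (15), the other runs have probability at most $8n\sqrt\kappa$, and their loss is at most $2\kappa$. ∎

### B.4 Proof of Theorem 2

Set $\sqrt\kappa=\delta/(100n)$ and $\eta=\kappa\delta/8$. For each $w\in\mathbb R^n$ with $|w|_1=1$, apply Propositions 1 and 2 to the loss
$$\ell=\kappa(3-w\cdot u)/2\in[\kappa,2\kappa].$$
We obtain a policy $\pi^w$ with $(2n/\delta)^{O(n)}$ memory states such that $B(\pi^w)\le B(\pi)+\delta$ and
$$w\cdot J(\pi^w)\ge w\cdot J(\pi)-2\eta/\kappa-32n\sqrt\kappa\ge w\cdot J(\pi)-0.6\,\delta.$$

By separation, the convex hull of the vectors $J(\pi^w)$ contains a point within $\delta$ of $J(\pi)$ in the maximum norm. By Carathéodory's theorem, this point is a mixture of $n+1$ of them.

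Let the initial coin choose among these $n+1$ policies. Scores and best-response values are then the corresponding averages, and the memory grows by a factor of at most $n+1$. ∎

## Appendix C. Proof of Theorem 3

Let $n=2k+1$ and $N=\lfloor\delta^{-1/2}\rfloor$. For $p\in\{0,\frac1N,\dots,1\}^k$ and $j\in[k]$, define
$$h_{2j-1}(p)=1-(1-p_j)^2,\qquad h_{2j}(p)=1-p_j^2.$$

The game draws $p$ uniformly and displays it. Each of the first $2k$ agents may then quit. If anyone quits, each quitter $i$ gets $h_i(p)$ and all other agents get $0$. Otherwise the game moves to a fixed state, where agent $n$ picks a grid point $p'$. Each agent $i\le2k$ then gets $h_i(p')$, and agent $n$ gets $1$. Let $\pi$ be the Nash equilibrium in which nobody quits and $p'=p$.

Consider a $\delta$-Nash equilibrium that gives agent $n$ at least $1-\delta$. Someone quits with probability at most $\delta$. Let $\bar u_i(p)$ be the score of agent $i\le2k$ conditional on $p$. She could quit whenever $h_i(p)>\bar u_i(p)$, so $\mathbb E(h_i(p)-\bar u_i(p))^+\le\delta$.

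The quadratic scoring rule satisfies
$$p_j\big(h_{2j-1}(p)-h_{2j-1}(p')\big)+(1-p_j)\big(h_{2j}(p)-h_{2j}(p')\big)=(p_j-p_j')^2.$$
After a quit, no agent $i\le2k$ gets more than $h_i(p)$. Hence $\mathbb E[\,|p-p'|^2;\text{ no quit}]\le2k\delta$. So with probability at least $1/2$, nobody quits and $|p-p'|^2\le8k\delta$.

The number of grid points that are this close to a given $p'$ is at most
$$\#\{v\in\mathbb Z^k:|v|^2\le8k\}\le e^{8k}\Big(\sum_{j\in\mathbb Z}e^{-j^2}\Big)^k\le e^{9k}.$$
The distribution of $p'$ depends only on the memory state. Each memory state therefore contributes at most $e^{9k}(N+1)^{-k}$ to the probability above. It follows that
$$|M|\ge\tfrac12\big(e^{-9}\delta^{-1/2}\big)^k\ge(c/\delta)^{(n-1)/4},\qquad\text{where }c=e^{-18}/4.\qquad∎$$
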